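# Near-Optimal Space Lower Bounds for Pass Efficient Regression and SVD via Chain Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarlós gave pass efficient algorithms for $\ell_2$ regression and the singular value decomposition and asked how much space such algorithms need. We study this question when the matrix entries arrive in adversarial order and $\epsilon$ is below an absolute constant. Our key idea is to hide a chain product of random matrices in the solution of a regression problem. We prove the following.

- For every fixed number $p$ of passes, $(1+\epsilon)$-approximate $n\times d$ regression with $n\ge d/\epsilon$ requires
$$\Omega\left(d^2\epsilon^{-1/\lceil p/2\rceil}+d/\epsilon\right)$$
bits, and this is tight up to one logarithmic factor. Up to that factor, a second pass saves nothing over a single random projection, and neither does any later even-numbered pass over the one before it.
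- Finding the right singular subspace of a $(1+\epsilon)$ relative-error rank-$k$ approximation in the Frobenius norm requires $\Omega(nk+k^2/(p\epsilon^2))$ bits for $m\times n$ matrices with $m\ge k/\epsilon^2$ and $n\ge 2k$. Five passes and $O((nk+k^2/\epsilon^2)\log^2(1/\epsilon))$ real numbers suffice.

## 1 Introduction

This paper determines how much memory can be saved in least squares regression by reading the input more than once. Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, the task is to find $\tilde x$ with $\|A\tilde x-b\|\le(1+\epsilon)\min_x\|Ax-b\|$. Sarlós [14] showed that it suffices to solve a randomly projected problem. The projection is independent of the data, so it can be formed in one pass in any order of the entries. With $O(d/\epsilon)$ rows [3] it occupies $O(d^2/\epsilon)$ words. His paper closes by asking for lower bounds against arbitrary pass efficient algorithms.

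Our starting point is Appendix B.1 of [14]. There a product of $k$ matrices is approximated in one pass if the factors arrive in a favorable order, and in $k$ passes otherwise. We show that regression inherits this sensitivity to order.

Our central result is that $p$-pass regression takes $d^2\epsilon^{-1/\lceil p/2\rceil}+d/\epsilon$ bits for fixed $p$, small $\epsilon$ and $n\ge d/\epsilon$, up to a logarithmic factor (Theorems 11 and 12). For $d\ge1/\epsilon$ the tradeoff is a staircase.

| passes | 1, 2 | 3, 4 | 5, 6 | $2j-1,\ 2j$ |
|---|---|---|---|---|
| space | $d^2/\epsilon$ | $d^2/\epsilon^{1/2}$ | $d^2/\epsilon^{1/3}$ | $d^2/\epsilon^{1/j}$ |

When $p$ is not constant, our lower bound loses a factor $p^7$.

The exponent arises as follows. Map a vector from $\mathbb R^h$ into $\mathbb R^N$ by a random near-isometry, and project it onto an independent $h$-dimensional subspace. Its squared length shrinks by about $h/N$. An approximate solution must resolve $j$ such steps as long as $(h/N)^j\gg\epsilon$. Each step involves two matrices, and with much less than $hN$ bits each matrix costs a full pass (Theorem 9).

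The same technique gives an $\Omega(k^2/(p\epsilon^2))$ bound for relative-error SVD of sufficiently tall matrices (Theorem 13). Here five passes already attain the optimal dependence on $k$ and $\epsilon$, up to logarithms and the difference between real numbers and bits (Theorem 16).

Section 2 proves the lower bounds for matrix products. Section 3 applies them to regression, and Section 4 to the SVD.

### 1.1 Comparison with previous results

Clarkson and Woodruff [3] showed that one-pass regression under additive updates takes $\Theta(d^2\epsilon^{-1}\log(nd))$ bits. Li, Lin and Woodruff [10] showed that a constant number of parties sharing the input additively need $\tilde\Theta(d^2+d/\epsilon)$ bits of communication when rounds are unrestricted. The resulting $\Omega((d^2+d/\epsilon)/p)$ is the best space lower bound we know of for $p\ge2$. Their protocol shows that a two-party argument which ignores rounds cannot do substantially better. For two passes and $d\ge1/\epsilon$ we improve the bound by a factor $1/\epsilon$.

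The order of the entries is essential. If whole rows arrive together, storing $A^TA$ and $A^Tb$ takes $O(d^2)$ words, and one pass requires $\Omega(d^2)$ bits [6].

Our regression algorithm combines known ideas. It is the scheme of [10], which runs preconditioned iterations [12, 13] on a projected problem, with the size of the preconditioner tuned to $p$. The new content is the lower bound.

For the SVD, Boutsidis, Woodruff and Zhong [1] use two passes and $O(nk)+\mathrm{poly}(k/\epsilon)$ words, starting from a sketch with $O(k^2/\epsilon^4)$ entries. The multi-pass lower bounds recorded there are $\Omega(nk)$ and $\Omega(1/\epsilon^2)$. We identify the second term as $k^2/\epsilon^2$.

Our induction over passes follows the pattern of pointer chasing lower bounds [11]. Chains of matrices over $\mathbb F_2$ were studied on a line network in [9]. The idea of testing a random input against many nearly orthogonal vectors comes from the lower bounds for Gap-Hamming [2, 15, 17].

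### 1.2 Preliminaries

**Linear algebra and notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_k=U_k\Sigma_kV_k^T$ for a best rank-$k$ approximation. All projectors are orthogonal. For $\|X\|\le1$ let $X^\circ=(I-X^TX)^{1/2}$, so that $\|Xv\|^2+\|X^\circ v\|^2=\|v\|^2$. We do not optimize constants.

**The model.** Every entry appears once in the stream, and the order is the same in all passes. Entries are multiples of $1/\Lambda$ of magnitude at most $\Lambda$, where $\Lambda$ is a sufficiently large fixed polynomial in the dimensions and $1/\epsilon$.

An algorithm with space $s$ carries $s$ bits from one item to the next. Its transitions are arbitrary and may depend on the time and on a free read-only random string. Its output is a function of the final state and this string. It must be correct with probability $2/3$ on every input.

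We describe hard inputs with real entries and round them before streaming. Entries that are undefined or out of range are replaced by zero.

**Random matrices.** An $m\times n$ matrix is *Gaussian* if its entries are independent $N(0,1/m)$. Vectors are the case $n=1$. A *sketch* with $r$ rows has independent uniform entries $\pm1/\sqrt r$.

**Fact 1 ([7])** *If $G$ is an $m\times n$ Gaussian matrix and $m\ge n$, then $\Pr(\|G\|>8)\le e^{-18m}$.*

**Fact 2** *Let $S$ be a sketch with $r$ rows and let $X,Y$ be fixed.*

- *(a) ([14, Lemma 6]) $\mathbf E\,S^TS=I$ and $\mathbf E\|X^T(S^TS-I)Y\|_F^2\le2\|X\|_F^2\|Y\|_F^2/r$.*
- *(b) ([5]) Let $\|Y\|\le1$, $\|Y\|_F^2\le t$, $t\ge1$ and $0<\gamma<1$. If $r\ge Ct/\gamma^2$ for a suitable absolute constant $C$, then $\|Y^T(S^TS-I)Y\|\le\gamma$ with probability at least $0.999$.*

**Information and transcripts.** Mutual information is measured in nats.

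**Fact 3 (Donsker–Varadhan [8])** *Let $X'$ have the law of $X$ and be independent of $Y$. If $f(X,Y)$ is integrable and $\mathbf E\,e^{f(X',Y)}\le1$, then $\mathbf Ef(X,Y)\le I(X;Y)$.*

**Fact 4** *If an algorithm outputs a point within distance $\rho$ of a target with probability $2/3$, then $O(1)$ parallel copies yield a point within $3\rho$ with probability $1-10^{-4}$.*

Indeed, return an output that is within $2\rho$ of a majority of the outputs.

Suppose now that the stream consists of segments of fixed lengths, where segment $i$ is a function of $X_i$ and the $X_i$ are independent. Fix the random string. The *transcript* up to a segment boundary lists the memory states at all segment boundaries so far.

**Fact 5** *Given the transcript $\Pi$, the $X_i$ are independent. If segment $i$ has been read at most $p$ times, then $I(X_i;\Pi,(X_l)_{l\ne i})\le ps$.*

PROOF: The event $\Pi=\pi$ is an intersection of events that each involve a single $X_i$. Given the other variables, $\Pi$ is determined by the at most $p$ states that follow segment $i$. $\square$

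## 2 Matrix multiplication

In this section we show that an algorithm with little memory advances through a chain of Gaussian matrices by only one factor per pass. Our invariant is that the next vector in the chain cannot be located even up to a subspace of small proportional dimension. Fix $0<\theta<1$.

**Definition 6** *A random vector $x\in\mathbb R^n$ is $\delta$-hidden from a random variable $W$ if $\mathbf E\,\mathrm{dist}(x,V)^2\ge1-\delta$ for every affine subspace $V$ of dimension at most $\theta n$ that is a measurable function of $W$.*

By averaging, the inequality also holds if $V$ uses further randomness independent of $(x,W)$. A Gaussian vector independent of $W$ is $\theta$-hidden from $W$.

**Lemma 7** *Let $x$ be $\frac1{20}$-hidden from $W$ and let $\mathbf E\|x\|^4\le10$. Then every function $\hat x$ of $W$ satisfies $\Pr(\|\hat x-x\|\le\frac1{10})<0.999$.*

PROOF: Suppose not, and let $\tilde x$ be the point of the unit ball nearest to $\hat x$. When $\|\hat x-x\|\le0.1$ we have
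$$\|x-\tilde x\|\le\max(\|x\|-1,0)+0.1\le\|x\|^2/4+0.1.$$
Otherwise we use $\|x-\tilde x\|\le\|x\|+1$. The inequalities of Minkowski and Cauchy–Schwarz give
$$\mathbf E\|x-\tilde x\|^2\le(\sqrt{10}/4+0.1)^2+(0.01^{1/4}+0.001^{1/2})^2<0.92.$$
This contradicts Definition 6 for $V=\{\tilde x\}$. $\square$

The next lemma says that multiplying by a little-known matrix keeps a vector hidden, even if the old vector is then revealed.

**Lemma 8** *Let $G$ be an $m\times n$ Gaussian matrix. Let $x\in\mathbb R^n$ be $\delta$-hidden from $W$, with $\mathbf E\|x\|^4\le10$ and $I(G;W)\le\theta^3mn$. Suppose that $W'$ determines $W$ and $x$, and that $G$ is independent of $W'$ given $W$. Then $Gx$ is $(\delta+12\theta)$-hidden from $W'$.*

PROOF: Let $V=V(W')\subset\mathbb R^m$ have dimension at most $\theta m$, and set $q=\lfloor\theta n\rfloor+1$. Given $W$, draw $q$ independent copies $Y=(W'_1,\dots,W'_q)$ of $W'$, independently of $G$. Let $x_a$ and $V_a$ be the vector and subspace determined by $W'_a$. Each pair $(G,W'_a)$ has the law of $(G,W')$, and
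$$I(G;Y)=I(G;W)\le\theta^2mq.$$

Let $\rho_a$ be the distance from $x_a$ to the linear span of $x_1,\dots,x_{a-1}$. This span has dimension at most $\theta n$ and is independent of $x_a$ given $W$. Hence $\mathbf E\rho_a^2\ge1-\delta$. Also $\mathbf E\rho_a^4\le10$. Define
$$f(G,Y)=\sum_{a=1}^q\left(\frac{(1-\theta)m}2\ln(1+2\theta\rho_a^2)-\theta m\,\mathrm{dist}(Gx_a,V_a)^2\right).$$

Let $G'$ be a Gaussian matrix independent of $Y$. Given $Y$ and $G'x_1,\dots,G'x_{a-1}$, the vector $G'x_a$ is normal with covariance $\rho_a^2I/m$. So $m\,\mathrm{dist}(G'x_a,V_a)^2$ is a sum of at least $(1-\theta)m$ independent terms $(c_l+\rho_ag_l)^2$, with $c_l$ fixed and $g_l$ standard normal. For every $c$,
$$\mathbf E\,e^{-\theta(c+\rho g)^2}\le(1+2\theta\rho^2)^{-1/2}.$$
Taking conditional expectations for $a=q,\dots,1$ gives $\mathbf E\,e^{f(G',Y)}\le1$.

By Fact 3, $\mathbf Ef(G,Y)\le\theta^2mq$. We divide by $\theta mq$ and use $\ln(1+u)\ge u-u^2/2$ to obtain
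$$\mathbf E\,\mathrm{dist}(Gx,V)^2\ge(1-\theta)(1-\delta-10\theta)-\theta\ge1-\delta-12\theta.\qquad\square$$

**Theorem 9** *Let $n_0,\dots,n_L\ge L\ge1$. Let $z\in\mathbb R^{n_0}$ and $G_i\in\mathbb R^{n_i\times n_{i-1}}$ be independent and Gaussian. Consider a stream whose segments are functions of $G_L,\dots,G_1,z$, in this order. If an algorithm with at most $L$ passes and space $s$ outputs $\hat y$ with*
$$\Pr\left(\|\hat y-G_L\cdots G_1z\|\le\tfrac1{10}\right)\ge0.999,$$
*then $s=\Omega(L^{-4}\min_in_{i-1}n_i)$.*

PROOF: By averaging we may fix the random string, and we may assume that there are exactly $L$ passes. Let $\theta=1/(300L)$ and suppose that $Ls\le\theta^3\min_in_{i-1}n_i$. Write $G_0=z$ and $x_i=G_i\cdots G_0$. Then
$$\mathbf E\|x_i\|^4=\prod_{l=0}^i(1+2/n_l)\le(1+2/L)^{L+1}\le9.$$

Let $T_i$ be the moment in pass $i+1$ just before the segment of $G_i$ is read. Thus $T_L$ is the end of pass $L$. Let $W_i$ consist of the transcript up to $T_i$ together with $G_0,\dots,G_{i-1}$. We show by induction that $x_i$ is $(12i+1)\theta$-hidden from $W_i$.

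The claim holds for $i=0$, because $z$ has not been read by time $T_0$. For the step from $i$ to $i+1$ we check the hypotheses of Lemma 8.

- The variable $W_{i+1}$ determines $W_i$ and $x_i$.
- By Fact 5, $I(G_{i+1};W_i)\le Ls$.
- The segment of $G_{i+1}$ is not read between $T_i$ and $T_{i+1}$. Hence $W_{i+1}$ is a function of $W_i$ and the other factors. By Fact 5 it is independent of $G_{i+1}$ given $W_i$.

Therefore $x_L$ is $\frac1{20}$-hidden from $W_L$. Since $W_L$ determines $\hat y$, this contradicts Lemma 7. $\square$

With $L+1$ passes one can compute the product while storing only two vectors. If the whole matrix $G_2G_1$ is required, however, the same argument works for any number of passes.

**Corollary 10** *Let $G_1\in\mathbb R^{N\times n_0}$ and $G_2\in\mathbb R^{n_2\times N}$ be independent and Gaussian, with $N\ge18$. Consider a stream with one segment for each. If a $p$-pass algorithm with space $s$ outputs $\hat M$ with $\|\hat M-G_2G_1\|_F\le10^{-3}\sqrt{n_0}$ with probability at least $0.9995$, then $ps=\Omega(N\min(n_0,n_2))$.*

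PROOF: Fix the random string, let $\theta=1/600$, and suppose that $ps\le\theta^3N\min(n_0,n_2)$. Let $\Pi$ be the full transcript and $z$ an independent Gaussian vector. The vectors $z$, $G_1z$ and $G_2G_1z$ have fourth moments at most $9(1+2/N)\le10$.

By Fact 5, Lemma 8 applies along the sequence $\Pi$, $(\Pi,z)$, $(\Pi,z,G_1)$. So $G_2G_1z$ is $25\theta$-hidden from the last of these. But by Markov's inequality, $\|\hat Mz-G_2G_1z\|\le0.1$ with probability at least $0.9995-10^{-4}$. This contradicts Lemma 7. $\square$

## 3 The $\ell_2$ regression

In this section we prove the tradeoff for regression, beginning with the lower bound. Let $x_{opt}$ minimize $\|Ax-b\|$ and let $\mathcal Z$ be the minimum. By the Pythagorean theorem, a $(1+\epsilon)$-approximate solution satisfies $\|A(\tilde x-x_{opt})\|^2\le3\epsilon\mathcal Z^2$.

Suppose that
$$I\preceq A^TA\preceq3I\quad\text{and}\quad\|b\|\le8.\tag{1}$$
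Then $\|\tilde x-x_{opt}\|\le14\sqrt\epsilon$. Under (1), rounding moves $x_{opt}$ and the singular values by $O(\sqrt{nd}/\Lambda)$, so the bound $15\sqrt\epsilon$ holds for the output on the rounded input. By Fact 4, at the cost of a constant factor in space, we may assume that on inputs satisfying (1)
$$\Pr\left(\|\tilde x-x_{opt}\|\le45\sqrt\epsilon\right)\ge1-10^{-4}.\tag{2}$$

**Theorem 11** *There is an absolute constant $\epsilon_0>0$ such that for all $d,p\ge1$, $0<\epsilon\le\epsilon_0$ and $n\ge d/\epsilon$, every $p$-pass algorithm for $(1+\epsilon)$-approximate $n\times d$ regression uses space*
$$\Omega\left(\frac{d^2}{p^7\,\epsilon^{1/\lceil p/2\rceil}}+\frac d{p\epsilon}+d^2\right).$$

PROOF: All instances below have at most $d/\epsilon$ rows and are padded with zero rows. The last two terms are essentially known [10, 16]. We include short proofs in our model.

[Third term] Let $h=\lfloor d/2\rfloor$ and $B\in\{0,1\}^{h\times h}$. Consider the equations $x_1=1$, $x_{i+1}=2x_i$ for $i<h$, and $x_{h+l}=\sum_{i\le h}B_{li}x_i$ for $l\le h$. They are consistent, so a correct output solves them exactly and determines $B$. Thus $2^s\ge\frac23\,2^{h^2}$. The case $d=1$ is covered by the second term.

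[Second term] In Corollary 10 take $n_0=1$, $n_2=d$ and $N=\lfloor10^{-12}d/\epsilon\rfloor$, which is at least $18d$ for small $\epsilon_0$. The matrix $F=\sqrt{d/N}\,G_2^T$ is Gaussian. Set
$$A=\begin{pmatrix}F/8\\(F/8)^\circ\end{pmatrix},\qquad b=\begin{pmatrix}G_1\\0\end{pmatrix}.$$
By Fact 1, except with probability $2e^{-18N}$, the instance is well defined, $A^TA=I$ and $\|b\|\le8$. Then $x_{opt}=\frac18\sqrt{d/N}\,G_2G_1$. By (2) we recover $G_2G_1$ to within $360\sqrt{\epsilon N/d}\le10^{-3}$. Hence $ps=\Omega(d/\epsilon)$.

[First term] Set
$$j=\lceil p/2\rceil,\qquad L=2j,\qquad h=\left\lfloor\frac d{j+1}\right\rfloor,\qquad N=\left\lfloor\frac{10^{-15}\,h}{j\,\epsilon^{1/j}}\right\rfloor.$$
If $h<L$, then $d=O(p^2)$ and the second term dominates the first. If $N<h$, then $\epsilon^{-1/j}=O(p)$ and the third term dominates the first. So assume that $N\ge h\ge L$.

*The instance.* Take the chain of Theorem 9 with $n_i=h$ for even $i$ and $n_i=N$ for odd $i$. For $1\le i\le j$ put
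$$E_i=G_{2i-1},\qquad F_i=\sqrt{h/N}\,G_{2i}^T,\qquad M_i=G_{2i}G_{2i-1}.$$
Both $E_i$ and $F_i$ are $N\times h$ Gaussian matrices, and $F_i^TE_i=\sqrt{h/N}\,M_i$.

Call the input *good* if $\|z\|,\|E_i\|,\|F_i\|\le8$ and $\|M_i\|\le64$ for all $i$. Restricted to the column space of $E_i$, the matrix $G_{2i}$ is an $h\times h$ Gaussian matrix. So by Fact 1 the input is good except with probability $(3j+1)e^{-18h}\le10^{-6}$.

Let $a^2=2\cdot10^{-4}/\sqrt j$ and $\beta=10^{-4}\sqrt{h/(jN)}$. The unknown is $x=(u_0,\dots,u_j)$ with $u_i\in\mathbb R^h$. We define $A$ and $b$ by taking one block of rows for each term of
$$\|Ax-b\|^2=\|u_0-z\|^2+\|u_j\|^2+\sum_{i=1}^j\Big(\|aF_iu_i-aE_iu_{i-1}\|^2+\|(aF_i)^\circ u_i\|^2+\|(aE_i)^\circ u_{i-1}\|^2\Big).$$
Each of the $d-(j+1)h$ leftover coordinates gets its own equation $x_l=0$ and plays no further role.

Every entry of $A$ and $b$ depends on at most one of $G_L,\dots,G_1,z$. We stream the entries in the order required by Theorem 9. Expanding the squares gives
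$$\|Ax-b\|^2=2\sum_{i=0}^j\|u_i\|^2-4\beta\sum_{i=1}^j\langle u_i,M_iu_{i-1}\rangle-2\langle z,u_0\rangle+\|z\|^2.$$
Since $256\beta\le1$, good inputs satisfy (1).

*The optimum.* With the convention $M_{j+1}=0$, the blocks of $x_{opt}$ satisfy
$$u_0=z/2+\beta M_1^Tu_1,\qquad u_i=\beta M_iu_{i-1}+\beta M_{i+1}^Tu_{i+1}\quad(1\le i\le j).$$
Define $D_0=I$, $w_0=z$ and
$$D_i=I-\beta^2M_iD_{i-1}^{-1}M_i^T,\qquad w_i=D_i^{-1}M_iw_{i-1}.$$
Let $\chi_i$ indicate the event that $\|M_1\|,\dots,\|M_i\|\le64$. On this event, induction gives $\|D_i-I\|\le2\cdot64^2\beta^2$ and hence
$$\|D_i^{-1}-I\|\le\xi:=10^{-4}/j.$$
Eliminating the unknowns in order yields $u_i=\frac12\beta^iw_i+\beta D_i^{-1}M_{i+1}^Tu_{i+1}$. In particular,
$$u_j=\tfrac12\beta^jw_j.\tag{3}$$

*Comparison with the chain.* Let $y_i=M_i\cdots M_1z$ and $e_i=(\mathbf E\,\chi_i\|w_i-y_i\|^2)^{1/2}$. We have
$$w_i-y_i=(D_i^{-1}-I)M_iw_{i-1}+M_i(w_{i-1}-y_{i-1}).$$
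The matrix $M_i$ is independent of $(\chi_{i-1},w_{i-1},y_{i-1})$, and $\mathbf E\|M_iv\|^2=\|v\|^2$ for fixed $v$. Using $\chi_i\le\chi_{i-1}$ and $\mathbf E\|y_{i-1}\|^2=1$, we get
$$e_i\le\xi(1+e_{i-1})+e_{i-1}.$$
Thus $e_j\le(1+\xi)^j-1\le2\cdot10^{-4}$. By Markov's inequality, the probability that the input is good and $\|w_j-y_j\|>1/20$ is below $10^{-4}$.

*The reduction.* Let $\tilde u_j$ be the last block of the output and set $\hat y=2\beta^{-j}\tilde u_j$. Our choice of $N$ gives $\beta^2\ge10^7\epsilon^{1/j}$, and so $\beta^{2j}\ge10^7\epsilon$. By (2) and (3), on a good input
$$\|\hat y-w_j\|\le90\sqrt\epsilon\,\beta^{-j}\le1/20$$
with probability $1-10^{-4}$.

Altogether $\|\hat y-G_L\cdots G_1z\|\le1/10$ with probability at least $0.999$. Since $p\le L$, Theorem 9 gives
$$s=\Omega(hN/L^4)=\Omega(d^2\epsilon^{-1/j}/p^7).\qquad\square$$

**Remark.** The chain instances have condition number at most 2, so their hardness does not come from ill conditioning.

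We next show that the exponent is correct. The following bound concerns space only, and we make no claim about running time.

**Theorem 12** *For all $p\ge1$ and $0<\epsilon<1$, $(1+\epsilon)$-approximate regression can be solved in $p$ passes with $O\big((d^2\epsilon^{-1/\lceil p/2\rceil}+d/\epsilon)\log\Lambda\big)$ bits.*

PROOF: Let $j=\lceil p/2\rceil$ and $\eta=\epsilon^{1/(2j)}/100$. We use $2j-1$ passes.

Let $T$ be a sketch with $N=O(d/\epsilon)$ rows. Put $A'=TA$ and $b'=Tb$, which are never stored. Let $x'$ and $\mathcal Z'$ be an optimum and the optimal value for $(A',b')$. With probability $0.99$, the sketch $T$ preserves squared norms on the column space of $[A,b]$ up to a factor $1\pm\frac12$, and
$$\|A(x'-x_{opt})\|\le\sqrt\epsilon\,\mathcal Z/2.\tag{4}$$
The first statement is Fact 2(b). For the second we follow [14]. If $U$ is an orthonormal basis for the columns of $A$, the normal equations bound the left side by $2\|U^TT^TT(b-Ax_{opt})\|$. Now apply Fact 2(a) and Markov's inequality.

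Let $S$ be a sketch with $O(d/\eta^2)=O(d\epsilon^{-1/j})$ rows. With probability $0.999$ it preserves squared norms on the column space of $[A',b']$ up to a factor $1\pm\eta$.

The first pass stores $SA'$ and $Sb'$ exactly, as scaled integers. They determine a minimizer $x_1$ of $\|S(A'x-b')\|$ and the minimum $\hat{\mathcal Z}\in[\mathcal Z'/2,2\mathcal Z']$. If $\hat{\mathcal Z}=0$, then $x_1$ is an exact solution and we return it.

Otherwise choose $R$ so that the columns of $SA'R$ form an orthonormal basis for the column space of $SA'$. Then $Q=A'R$ spans the column space of $A'$, $\|Q\|\le2$ and $\|I-Q^TQ\|\le2\eta$. Write $b'-A'x_1=w+Qe$, where $Q^Tw=0$ and $\|w\|=\mathcal Z'$. The normal equations for $x_1$ give $e=-Q^T(S^TS-I)w$, so $\|e\|\le2\eta\mathcal Z'$.

Starting from $y=0$, repeat the following two passes $j-1$ times.

1. Compute $v=b'-A'(x_1+Ry)$.
2. Compute $g=R^TA'^Tv$ and add it to $y$.

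In exact arithmetic a repetition multiplies $e-y$ by $I-Q^TQ$. We compute each vector with error at most $\zeta=10^{-3}\sqrt\epsilon\,\hat{\mathcal Z}$, which adds at most $3\zeta$ per repetition. At the end,
$$\|e-y\|\le(2\eta)^j\mathcal Z'+4\zeta\le0.03\sqrt\epsilon\,\mathcal Z'.$$
Return $\tilde x=x_1+Ry$. Since $\mathcal Z'\le2\mathcal Z$, we have $\|A(\tilde x-x')\|\le\sqrt2\,\|Q(e-y)\|\le\sqrt\epsilon\,\mathcal Z/2$. Together with (4) this gives $\|A\tilde x-b\|^2\le(1+\epsilon)\mathcal Z^2$.

It remains to bound the precision, as $x_1$ and $R$ may have huge entries. Each of $v$ and $g$ is a linear function of the input, with coefficients determined by the memory and the random string. Both have norm at most $10\hat{\mathcal Z}$, and so does $y$.

Let $\ell$ be the stream length and $\omega=\zeta/(\ell N)$. Round the contribution of each item to each coordinate to an integer multiple of $\omega$. Add these integers modulo $\lceil30\hat{\mathcal Z}/\omega\rceil=\Lambda^{O(1)}$. The total rounding error is at most $\zeta$, and the norm bound lets us recover each sum from its residue. So $v$, $g$ and $y$ take $O(N\log\Lambda)$ bits. $\square$

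## 4 Relative-error SVD

In this section the input is $A\in\mathbb R^{m\times n}$. The output is a $k$-dimensional subspace of $\mathbb R^n$ whose projector $P$ satisfies
$$\|A-AP\|_F\le(1+\epsilon)\|A-A_k\|_F.\tag{5}$$
For a matrix $X$ and a rank-$k$ projector $P$, define the excess error $\mathrm{ex}_X(P)=\|X-XP\|_F^2-\|X-X_k\|_F^2$.

**Theorem 13** *There is an absolute constant $\epsilon_0>0$ such that for $0<\epsilon\le\epsilon_0$, $n\ge2k$ and $m\ge k/\epsilon^2$, every $p$-pass algorithm for (5) uses space $\Omega(nk+k^2/(p\epsilon^2))$.*

PROOF: We pad all instances with zeros. For $A=[I_k,B]$ with $B$ binary, a correct output is the row space of $A$ and determines $B$. This gives the known bound $\Omega(nk)$.

For the second term, use Corollary 10 with $n_0=n_2=k$ and $N=\lfloor10^{-26}k/\epsilon^2\rfloor\ge18k$. Let $g=\sqrt{k/N}$, $E=G_1$, $F=gG_2^T$ and $X=G_2G_1/64$. As in Section 3, $\|E\|,\|F\|\le8$ and $\|X\|\le1$ except with probability $10^{-6}$. Set
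$$A=\begin{pmatrix}F/8&E/8\\(F/8)^\circ&0\\0&(E/8)^\circ\\\sqrt{2g}\,I&0\end{pmatrix},\qquad H=\begin{pmatrix}I&X\\X^T&-I\end{pmatrix}.$$
Then $A^TA=(1+g)I+gH$, and the eigenvalues of $H$ are $\pm(1+\sigma_i^2(X))^{1/2}$. Hence $\|A-A_k\|_F^2\le k$ and $\sigma_k^2(A)-\sigma_{k+1}^2(A)\ge2g$.

Let $P_X$ be the optimal projector. The eigenvalue gap gives
$$\mathrm{ex}_A(P)\ge2g\,(k-\mathrm{tr}\,PP_X)=g\|P-P_X\|_F^2.$$
Allowing for rounding, a correct output has excess at most $4\epsilon k$. By Fact 4 we can therefore find $P_X$ to within $6\sqrt{\epsilon k/g}$ with probability $1-10^{-4}$.

We now recover $X$. The first block row of $2P_X-I=(H^2)^{-1/2}H$ is $(K,KX)$, where $K=(I+XX^T)^{-1/2}\succeq I/\sqrt2$. For another matrix $X'$ with $\|X'\|\le1$,
$$K(X-X')=(KX-K'X')-(K-K')X',$$
and so $\|X-X'\|_F\le4\|P_X-P_{X'}\|_F$.

Choose such an $X'$ with $P_{X'}$ nearest to our estimate of $P_X$. Since $g\ge10^{13}\epsilon$,
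$$\|64X'-G_2G_1\|_F\le64\cdot48\sqrt{\epsilon k/g}\le10^{-3}\sqrt k.$$
Corollary 10 gives $ps=\Omega(Nk)$. $\square$

For the matching algorithm we sketch $A$ on both sides, as in [1], but we do not store the result. The saving comes from a tradeoff governed by a parameter $t$, which bounds the number of singular values that compete with $\sigma_k$. The sketch needs dimension about $k^2/(\epsilon^2t)$, while only $O(t)$ vectors of that length must be kept.

Let $\tau=\|A-A_k\|_F^2>0$ and $r=\lceil C_0k/\epsilon\rceil$. The constant $C_0$ is chosen last, and the constants in the error bounds below do not depend on it.

Call $X$ *light* if $\|X-X_k\|_F^2=O(\tau)$. By Markov's inequality, a sketch of a light matrix is light with probability $0.999$. We use this only a constant number of times.

Let $X$ be light, $t\ge k$ and $\nu=\tau/t$. The matrix $Y=X(X^TX+\nu I)^{-1/2}$ has $\|Y\|\le1$ and $\|Y\|_F^2=O(t)$. By Fact 2(b), a sketch $S$ with $O(t/\gamma^2)$ rows satisfies, with probability $0.999$,
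$$\big|\|SXv\|^2-\|Xv\|^2\big|\le\gamma\left(\|Xv\|^2+\nu\|v\|^2\right)\quad\text{for all }v.\tag{6}$$

The first lemma is a variant of projection-cost preservation [4].

**Lemma 14** *Suppose that (6) holds with $\gamma\le1/2$ and that $\sum_{i=k+1}^{2k}\sigma_i^2(X)=O(k\nu)$. Then every rank-$k$ projector $P$ satisfies $\mathrm{ex}_X(P)\le2\,\mathrm{ex}_{SX}(P)+O(\gamma k\nu)$.*

PROOF: Let $P^*$ be optimal for $X$, and let $J$ project onto the sum of the ranges of $P$ and $P^*$. Both $J-P$ and $J-P^*$ are projectors of rank at most $k$. Put $\alpha=\|X(J-P)\|_F^2$ and $\alpha^*=\|X(J-P^*)\|_F^2$. Then $\mathrm{ex}_X(P)=\alpha-\alpha^*$ and $\alpha^*=O(k\nu)$. By (6),
$$\mathrm{ex}_{SX}(P)\ge\|SX(J-P)\|_F^2-\|SX(J-P^*)\|_F^2\ge(1-\gamma)(\alpha-\alpha^*)-2\gamma\alpha^*-2\gamma k\nu.\quad\square$$

The second lemma finds a small subspace containing a good solution. Its pair of coupled inequalities follows Wedin [18].

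**Lemma 15** *Let $B$ be light, $k\le t\le r$ and $\nu=\tau/t$. Suppose that $t=r$, or that $\sigma_k^2(B)\ge C_1\nu$ for a sufficiently large constant $C_1$. Let $S,R$ be independent sketches whose number of rows is a sufficiently large constant times $r$. Let $P_1$ project onto the top $2t$ left singular vectors of $M=SBR^T$, and let $W$ project onto the row space of $P_1SB$. Then $\|B_k(I-W)\|_F^2=O(k\tau/r)$ with probability $0.99$.*

PROOF: Put $e=\sqrt{k\tau/r}$. We begin with a general observation. Let $X$ be light and let $U$ have $k$ orthonormal columns, both independent of $S$. With probability $0.998$, every projector $P$ with $\|SXP\|^2=O(\nu)$ satisfies
$$\|XP\|^2=O(\nu)\quad\text{and}\quad\|U^TXP\|_F\le\|(SU)^TSXP\|_F+O(e).\tag{7}$$
The first bound follows from (6) with $\gamma=1/2$. For the second, write $X=YD$ with $D=(X^TX+\nu I)^{1/2}$. The first bound gives $\|DP\|^2=O(\nu)$, while Fact 2(a) gives $\|U^T(S^TS-I)Y\|_F^2=O(kt/r)$. The product of these is $O(e^2)$.

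Let $P_2$ project onto the corresponding top $2t$ right singular vectors of $M$. The matrices $SB$, $BR^T$ and $M$ are light with probability $0.997$. Then $(I-P_1)M=M(I-P_2)$ has squared spectral norm $O(\nu)$. With $B_k=U_k\Sigma_kV_k^T$, set
$$\alpha_1=\|(I-P_1)SU_k\|_F,\qquad\alpha_2=\|(I-P_2)RV_k\|_F.$$

Apply (7) to $(X,U,P)=(BR^T,U_k,I-P_2)$. Apply it also, with the sketch $R$, to $(B^TS^T,V_k,I-P_1)$. We obtain $\|(I-P_1)SB\|^2=O(\nu)$ and
$$\sigma_k(B)\,\alpha_2=O(\sqrt\nu\,\alpha_1+e),\qquad\sigma_k(B)\,\alpha_1=O(\sqrt\nu\,\alpha_2+e).\tag{8}$$

Since $SB(I-W)=(I-P_1)SB(I-W)$, we may apply (7) to $(B,U_k,I-W)$ as well. This gives
$$\|B(I-W)\|^2=O(\nu),\qquad\|B_k(I-W)\|_F=O(\sqrt\nu\,\alpha_1+e).$$
If $t=r$, the first bound yields $\|B_k(I-W)\|_F^2=O(k\nu)=O(e^2)$. Otherwise, adding the inequalities in (8) shows that $\sqrt\nu(\alpha_1+\alpha_2)=O(e)$ for large $C_1$, and the second bound finishes the proof. $\square$

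**Theorem 16** *For $0<\epsilon\le1/2$, a subspace satisfying (5) can be found with probability $2/3$ in five passes, storing $O((nk+k^2/\epsilon^2)\log^2(1/\epsilon))$ real numbers in exact arithmetic.*

PROOF: Assume first that $\tau>0$, and let
$$\mu=\min\left(\sigma_{k+1}^2(A)+\tau/r,\ \tau/k\right),$$
so that $k\le\tau/\mu\le r$. We try all values $t_0=k,2k,4k,\dots\le r$ in parallel and analyze the one with $t_0\le\tau/\mu<2t_0$.

Set $\nu_0=\tau/t_0$, $\gamma=t_0/(2r)$ and $t=\min(r,C_2t_0)$ for a large integer constant $C_2$. Let $T_1,T_2$ be sketches with $N=O(r^2/t_0)$ rows, and put $A'=T_1A$ and $B=A'T_2^T$. In the notation of Lemma 15, the first four passes are as follows.

1. Compute $SBR^T$ and the matrix $Z$ of its top $2t$ left singular vectors.
2. Compute $Z^TSB$ and an orthonormal basis $Q$ of its row space, so that $W=QQ^T$.
3. Compute $BQ$ and the matrix $U$ of its top $k$ left singular vectors, completed to $k$ orthonormal columns if necessary.
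4. Compute $U^TA'$. Let $P$ project onto a $k$-dimensional space containing its rows.

Each pass accumulates a linear function of $A$. The space is $O(r^2+Nt+nk)=O(r^2+nk)$ numbers per value of $t_0$.

With probability $0.99$, the matrices $A'$ and $B$ are light, and (6) holds for $(T_1,A)$ and $(T_2,A'^T)$ with both parameter pairs $(\gamma,\nu_0)$ and $(1/2,\tau/r)$. By the second pair and the minimax principle, each sketch changes every $\sigma_i^2+\tau/r$ by a factor in $[1/2,3/2]$. This has two consequences.

- For both $A$ and $A'$, we have $\sum_{i=k+1}^{2k}\sigma_i^2\le\min(k\sigma_{k+1}^2,O(\tau))=O(k\nu_0)$. So Lemma 14 applies, with additive error $O(\gamma k\nu_0)=O(k\tau/r)$.
- We have $\sigma_k^2(B)+\tau/r\ge\mu/4\ge\nu_0/8$. If $t<r$, this gives $\sigma_k^2(B)\ge(C_2/8-1)\tau/t$. So Lemma 15 applies.

The matrix $(BW)_k$ is a best rank-$k$ approximation of $B$ with rows in the range of $W$, and its columns lie in the span of $U$. Therefore
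$$\|B-UU^TB\|_F^2\le\|B-B_kW\|_F^2=\|B-B_k\|_F^2+\|B_k(I-W)\|_F^2.$$
By Lemma 15, $\mathrm{ex}_{B^T}(UU^T)=O(k\tau/r)$. Lemma 14 gives the same bound for $\mathrm{ex}_{A'^T}(UU^T)$. Since $\|A'-A'P\|_F\le\|A'-UU^TA'\|_F$, it also holds for $\mathrm{ex}_{A'}(P)$. A second use of Lemma 14 gives $\mathrm{ex}_A(P)=O(k\tau/r)$, which is at most $\epsilon\tau/2$ for large $C_0$.

The fifth pass chooses among the $O(\log(1/\epsilon))$ candidates. For each, view $A(I-P)$ as a vector and apply a sketch with $O(\epsilon^{-2}\log(1/\epsilon))$ rows. By Fact 2(a) and Chebyshev's inequality, with probability $0.99$ all squared errors are estimated within a factor $1\pm\epsilon/10$. The candidate with the least estimate then satisfies (5).

Finally, let $\tau=0$. By Fact 2(b), with probability $0.99$ the four sketches for $t_0=k$ preserve the rank of $A$. That candidate then contains the row space of $A$ and has error zero. $\square$

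## 5 Conclusion

For every fixed number of passes, the space complexity of regression in entrywise streams is now known up to a logarithmic factor when $\epsilon$ is small and $n\ge d/\epsilon$. Two questions remain. Can the factor $p^7$ in Theorem 11 be removed? And can the space bound of Theorem 16 be reached in two passes, as in the algorithm of [14], and with words of logarithmic length?
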